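# AN ELEMENTARY PROOF OF STEP ASYMPTOTICS AND STATIONARITY IN SCALE-INVARIANT SGD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In scale-invariant SGD, the step taken by the parameter direction depends on both the schedule and the past gradients. The main theorem of Anonymous (2026) determines the almost-sure decay of this step and establishes stationarity on the sphere. We prove the whole theorem, with the same hypotheses and constants, without any martingale convergence theorem or excursion argument. Two observations make this possible. First, the *cube* of the gradient norm has absolutely summable increments, so the gradient norm converges. Second, the nonlinear remainder in the step recurrence needs no probabilistic estimate: it is negligible on every path along which the average gradient energy has a positive limit. The required law of large numbers is proved directly. Every almost-sure conclusion comes from the fact that a nonnegative series with finite expectation converges.

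## 1 INTRODUCTION

When a loss is unchanged by rescaling a block of parameters, training acts on the loss only through the direction of that block. Stochastic gradient descent (SGD) moves this direction with an effective step $\Phi_t$, which shrinks as the parameter norm grows. For learning rates $\eta_t>0$, weight decay $\lambda_t$ and $a_t=1-\eta_t\lambda_t>0$, the step obeys the recurrence of Amin et al. (2026),

$$\Phi_{t+1}=\frac{B_t\Phi_t}{1+U_t\Phi_t^2},\qquad B_t=\frac{\eta_{t+1}}{\eta_ta_ta_{t+1}}. \tag{1}$$

Here $B_t$ is the *forcing*, and the *gradient energy* $U_t$ is the squared norm of the stochastic gradient at the normalized parameter.

Anonymous (2026, Theorem 3) classifies the solutions of (1) when the product of the $B_t$ behaves like $t^{-\beta}$. For $\beta>1/2$ the step inherits this exponent, and for $\beta\le1/2$ persistent gradient energy changes the rate. For $1/2<\beta\le1$ the Riemannian gradient tends to zero. The hypotheses are weak: the energy may have infinite variance, the steps are random, and the objective is only twice continuously differentiable. The original proof handles this with four lemmas, three applications of martingale convergence, and an analysis of excursions of the gradient norm.

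We give a simpler proof of the same statement (Theorem 1). Our contributions are:

- **Stationarity from summable increments.** The descent inequality bounds the expected total variation of $\|\operatorname{grad}f(u_t)\|^3$. This one estimate replaces the analysis of accumulated noise, normalization error and excursions.
- **Rates from one average.** The rates for $\beta\le1/2$ follow deterministically from convergence of the average energy. No series involving $U_t^2$ has to be controlled.

## 2 RELATED WORK

From Anonymous (2026) we keep the change of variables (4), the short proof for $\beta>1/2$, and the descent inequality obtained by extending the objective homogeneously. The transformed recurrence has the form of the WNGrad update, which Wu et al. (2018) also square in order to compare it with accumulated gradient energy. Arora et al. (2019) connect that update to general scale-invariant networks. The law of large numbers we need is a known consequence of martingale theory (Chow, 1965). We prove it by the classical method of truncation, subsequences and monotone interpolation (Etemadi, 1981), and claim no novelty for that step.

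Earlier proofs that the gradient vanishes almost surely include two close to ours. The first shows that the squared gradient norm is a convergent quasi-martingale and then identifies its limit (Bottou, 1998; Bonnabel, 2013). We borrow the plan of proving that a power of the gradient norm converges. Bonnabel's compact-manifold theorems assume a $C^3$ objective and bounded stochastic gradients, so they do not cover the present setting. The second, which needs only a Lipschitz gradient, rules out repeated crossings between two gradient levels (Bertsekas & Tsitsiklis, 2000; Li & Milzarek, 2022). Its simplest version known to us is due to Orabona (2020), who extends a sequence lemma of Alber et al. (1998) and Mairal (2013). See Liu & Yuan (2022) for its statement and Mukherjee & Liu (2026) for a recent use. That lemma requires convergence of the accumulated noise, which is obtained from martingale convergence. Our argument needs neither the lemma nor this input. We have not found the cubic estimate in earlier work, although so elementary a device may have been used elsewhere.

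## 3 DIRECTIONAL STEPS AND CUMULATIVE FORCING

**The stochastic model.** Fix a filtration $(\mathcal F_t)_{t\ge0}$ and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The numbers $\Phi_0>0$ and $B_t>0$ are deterministic. Each $U_t\ge0$ is $\mathcal F_{t+1}$-measurable, so $\Phi_t$ is $\mathcal F_t$-measurable. For stationarity we also consider an $\mathcal F_t$-measurable direction $u_t\in\mathbb S^{D-1}$ and an $\mathcal F_{t+1}$-measurable stochastic gradient $\bar g_t$, with

$$u_{t+1}=\frac{u_t-\Phi_t\bar g_t}{\sqrt{1+\Phi_t^2U_t}},\qquad \bar g_t\perp u_t,\qquad U_t=\|\bar g_t\|^2. \tag{2}$$

**Factoring out the schedule.** The only further assumption on the forcing is

$$Q_t:=\prod_{j<t}B_j\sim Kt^{-\beta},\qquad K\in(0,\infty),\quad\beta\in\mathbb R, \tag{3}$$

where $Q_0=1$. Put

$$Y_t=\frac{Q_t}{\Phi_t},\qquad S_t=\sum_{j<t}Q_j^2U_j,\qquad \Delta S_t=S_{t+1}-S_t.$$

By (1), $Y_{t+1}=Y_t(1+\Phi_t^2U_t)$, which is

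$$Y_{t+1}=Y_t+\frac{\Delta S_t}{Y_t}. \tag{4}$$

In particular, $Y_t$ is nondecreasing, and so $\Phi_t\le\Phi_0Q_t$.

## 4 HOW SUMMABILITY YIELDS RATES AND STATIONARITY

**Theorem 1** (Step asymptotics and stationarity; Anonymous, 2026, Theorem 3)**.** *Assume (1) and (3). The moment bounds below are required almost surely for every $t$, with finite deterministic constants.*

*(i) Let $\beta>1/2$ and $\mathbb E_tU_t\le M$. Then almost surely $\Phi_t\sim Ct^{-\beta}$ for a possibly random $C\in(0,\infty)$.*

*(ii) Let $\beta\le1/2$. Suppose $\mathbb E_tU_t\to v$ almost surely for a deterministic $v>0$, and $\mathbb E_tU_t^p\le M_p$ for some $p\in(1,2]$. Then almost surely*

$$\Phi_t\sim\begin{cases}(2vt\log t)^{-1/2},&\beta=1/2,\\[2pt] \sqrt{(1-2\beta)/(2v)}\;t^{-1/2},&\beta<1/2.\end{cases} \tag{5}$$

*(iii) Let $1/2<\beta\le1$ and $f\in C^2(\mathbb S^{D-1})$. Suppose (2) holds, $\mathbb E_t\bar g_t=\operatorname{grad}f(u_t)$, and $\mathbb E_t\|\bar g_t\|^2\le M$. Then almost surely*

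$$\sum_t\Phi_t=\infty,\qquad\sum_t\Phi_t^2<\infty,\qquad\|\operatorname{grad}f(u_t)\|\to0. \tag{6}$$

Appendix A contains the complete proof. We describe here the two places where it gains over the original.

**Why the remainder is negligible.** Squaring (4) shows that $Y_t^2$ increases by $2\Delta S_t$ times a factor $1+\Delta S_t/(2Y_t^2)$. Hence $Y_t^2\ge2S_t$, and the factor tends to one whenever $S_{t+1}/S_t\to1$. Part (ii) requires the growth rate of $S_t$ in any case. That rate is a power or a logarithm, so the ratio condition comes with it.

**Why the cube converges.** Let $h_t=\|\operatorname{grad}f(u_t)\|$. Descent makes $\Phi_th_t^2$ summable, and one update changes $h_t$ by $O(\Phi_t)$ in conditional mean absolute value. The first-order change in $h_t^2$ has size $\Phi_th_t$, which descent does not control. Proofs based on the square therefore use cancellation in the noise, together with an extra derivative of $f$. The first-order change in $h_t^3$ has size $\Phi_th_t^2$, so it can be summed in absolute value.

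Table 1: **What each step of the proof uses.**

| Step | Anonymous (2026), Appendix D | This paper |
|---|---|---|
| Averaging the energy | A $p$-th power inequality, $L^p$ martingale convergence, weight estimates, Kronecker's lemma | One truncated variance bound, monotonicity, partial summation |
| Nonlinear remainder | Summability of $U_t^2/t^2$ by truncation and Borel–Cantelli, a further weight estimate, Kronecker's lemma | $S_{t+1}/S_t\to1$ |
| From descent to stationarity | Supermartingale and vector martingale convergence, a normalization error bound, excursion intervals | One inequality for $h_{t+1}^3-h_t^3$ |

**Discussion and conclusion.** The proof shows where each stochastic hypothesis enters. The $p$-th moment serves only to make the average energy converge, and for $\beta<1/2$ that convergence is equivalent to the stated rate (Appendix B). Unbiasedness serves only in the descent inequality. After that, stationarity depends on the lengths of the updates and not on their directions.

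## REPRODUCIBILITY STATEMENT

The proof consists of identity (4) and Appendix A. It invokes no result from the works cited and uses no computation.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

## A STEP RATES AND STATIONARITY FROM NONNEGATIVE SERIES

### A.1 Two facts about series

**(F1)** If $X_t\ge0$ and $\sum_t\mathbb EX_t<\infty$, then almost surely $\sum_tX_t<\infty$, and in particular $X_t\to0$. Indeed, the sum has finite expectation by monotone convergence.

**(F2)** If $x_t\ge0$, $\sum_tx_t=\infty$ and $c_t\to c>0$, then $\sum_{t<n}c_tx_t\sim c\sum_{t<n}x_t$. To see this, discard an initial segment after which $|c_t-c|\le\varepsilon$. The same argument applies to integrals of locally bounded functions.

### A.2 Proof of Theorem 1(i)

Since $\beta>1/2$, we have $\sum_t\mathbb E[Q_t^2U_t]\le M\sum_tQ_t^2<\infty$. By (F1), $S_\infty<\infty$ almost surely. By (4), $Y_t$ is nondecreasing and at most $Y_0+S_\infty/Y_0$, so it has a limit $Y_\infty\in(0,\infty)$. Thus $\Phi_t=Q_t/Y_t\sim(K/Y_\infty)t^{-\beta}$. □

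### A.3 Proof of Theorem 1(ii)

**Averaging the energy.** We first show that $W_n:=\sum_{t=1}^nU_t\sim vn$ almost surely. Put $\delta=(p-1)/4\in(0,1/4]$. Fix $n$ and let $V_t=\min(U_t,n^{1/4})$, so that $0\le U_t-V_t\le n^{-\delta}U_t^p$. The variables $V_t-\mathbb E_tV_t$ are orthogonal in $L^2$ and bounded in absolute value by $n^{1/4}$. Their sum over $1\le t\le n$ therefore has $L^2$ norm at most $n^{3/4}$, and

$$\mathbb E\left|\frac1n\sum_{t=1}^n(U_t-\mathbb E_tU_t)\right|\le n^{-1/4}+2M_pn^{-\delta}. \tag{7}$$

Choose an integer $k>1/\delta$. The right side is summable along $n=m^k$, $m\ge1$. By (F1) and $\mathbb E_tU_t\to v$, almost surely $W_{m^k}\sim vm^k$. Since $W_n$ is nondecreasing and $(m+1)^k\sim m^k$, it follows that $W_n\sim vn$. Fix a sample path with this property.

**Inserting the weights.** Let $I_n=\int_1^nx^{-2\beta}\,dx$. For every $\beta\le1/2$ we have $I_n\to\infty$, $I_{n+1}\sim I_n$, and $n^{1-2\beta}=1+(1-2\beta)I_n$. Partial summation and (F2) give

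$$\begin{aligned}\sum_{t=1}^nt^{-2\beta}U_t&=n^{-2\beta}W_n+2\beta\int_1^nx^{-2\beta-1}W_{\lfloor x\rfloor}\,dx\\&=vn^{1-2\beta}+2\beta vI_n+o(I_n)\sim vI_n.\end{aligned} \tag{8}$$

By (3) and (F2), $S_n\sim K^2vI_n$. In particular, $S_n\to\infty$ and $\Delta S_n/S_n\to0$.

**Solving the recurrence.** Squaring (4) gives

$$Y_{t+1}^2-Y_t^2=\left(2+\frac{\Delta S_t}{Y_t^2}\right)\Delta S_t. \tag{9}$$

Summing shows that $Y_t^2\ge2S_t$, so the factor in parentheses tends to $2$. By (F2), $Y_t^2\sim2S_t$. Hence

$$\Phi_t^2=\frac{Q_t^2}{Y_t^2}\sim\frac{t^{-2\beta}}{2vI_t}.$$

This is (5), because $I_t=\log t$ for $\beta=1/2$ and $I_t\sim t^{1-2\beta}/(1-2\beta)$ for $\beta<1/2$. □

### A.4 Proof of Theorem 1(iii)

The first two claims in (6) follow from part (i). Write

$$h_t=\|\operatorname{grad}f(u_t)\|,\qquad d_t=\Phi_t\|\bar g_t\|,\qquad G=\max_{\mathbb S^{D-1}}\|\operatorname{grad}f\|.$$

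Since $\Phi_t$ is $\mathcal F_t$-measurable and at most $\Phi_0Q_t$, the moment bound gives

$$\mathbb E_td_t\le\sqrt M\,\Phi_t,\qquad\sum_t\mathbb Ed_t^2\le M\Phi_0^2\sum_tQ_t^2<\infty. \tag{10}$$

**Descent.** Let $F(x)=f(x/\|x\|)$, so that $\nabla F=\operatorname{grad}f$ on the sphere. The Hessian of $F$ is continuous and homogeneous of degree $-2$, so its operator norm has a finite bound $L$ on $\{\|x\|\ge1\}$. By tangency, this region contains the segment from $u_t$ to $u_t-\Phi_t\bar g_t$. It also contains the spherical arc from $u_t$ to $u_{t+1}$, of length $\arctan d_t\le d_t$. Taylor's formula on the segment and integration of the Hessian along the arc give, respectively,

$$f(u_{t+1})\le f(u_t)-\Phi_t\langle\operatorname{grad}f(u_t),\bar g_t\rangle+\tfrac L2d_t^2,\qquad|h_{t+1}-h_t|\le Ld_t. \tag{11}$$

All terms are integrable by (10). Take expectations in the first inequality, use unbiasedness, and sum over $t$:

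$$\sum_t\mathbb E[\Phi_th_t^2]\le\max f-\min f+\tfrac L2\sum_t\mathbb Ed_t^2<\infty. \tag{12}$$

**Summing the increments of the cube.** The identity $b^3-a^3=3a^2(b-a)+(b+2a)(b-a)^2$ and the second inequality in (11) give

$$|h_{t+1}^3-h_t^3|\le3Lh_t^2d_t+3GL^2d_t^2.$$

Since $h_t$ is $\mathcal F_t$-measurable, (10) and (12) imply

$$\sum_t\mathbb E|h_{t+1}^3-h_t^3|\le3L\sqrt M\sum_t\mathbb E[\Phi_th_t^2]+3GL^2\sum_t\mathbb Ed_t^2<\infty. \tag{13}$$

Apply (F1) to (13) and (12). Almost surely $h_t^3$ has summable increments, so $h_t$ converges, and $\sum_t\Phi_th_t^2<\infty$. Because $\sum_t\Phi_t=\infty$, the limit is zero. □

## B NECESSITY OF ENERGY AVERAGING

This appendix is not needed for Theorem 1. It shows that for $\beta<1/2$, the law of large numbers proved in Appendix A.3 is exactly what the conclusion requires.

**Proposition 1** (Pathwise equivalence)**.** *Assume (1) and (3) with $\beta<1/2$, and let $v>0$. For any nonnegative sequence $(U_t)$, the rate (5) holds if and only if $n^{-1}\sum_{t=1}^nU_t\to v$.*

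*Proof.* Sufficiency is the deterministic part of Appendix A.3. Conversely, (5) gives $Y_t^2\sim2K^2vI_t$, so $\Delta S_t/Y_t^2=Y_{t+1}/Y_t-1\to0$. By (9) and (F2), $S_t\sim Y_t^2/2$. A second use of (F2) gives

$$T_n:=\sum_{t=1}^nt^{-2\beta}U_t\sim\frac{vn^{1-2\beta}}{1-2\beta}.$$

Partial summation now yields

$$\sum_{t=1}^nU_t=n^{2\beta}T_n-2\beta\int_1^nx^{2\beta-1}T_{\lfloor x\rfloor}\,dx=\frac{vn-2\beta vn}{1-2\beta}+o(n)=vn+o(n).\qquad\square$$
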